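# Mirror Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror learning describes a large space of policy optimisation algorithms that improve the policy at every state and converge to an optimum. It leaves open whether any of them is fundamentally faster than policy iteration, which takes exponential time when the discount factor is part of the input. We show that one is, provided the neighbourhood may remember the past. The algorithm, *anchored mirror learning*, sees only the advantage function of its current policy and updates in closed form, in linear time and memory. No update lowers the value of any state. With $n$ states, $m$ state-action pairs, rewards in $[-1,1]$ and horizon $H=1/(1-\gamma)$, it is $\varepsilon$-optimal at every state after $O(n^2m\log^2(mH/\varepsilon))$ iterations, from any initial policy. Both guarantees survive small critic errors. With restarts, it finds an exactly optimal policy in $O(n^2m^2\log^2(mH))$ iterations, whatever the rewards. The corresponding bounds for policy iteration and policy mirror descent grow at least linearly in $H$.

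## 1 Introduction

Most policy optimisation algorithms repeat two operations. They evaluate the current policy, and then, at each state, they move probability towards actions of positive advantage. Kuba, Schroeder de Witt and Foerster (2022) organised such methods into the framework of *mirror learning*. An algorithm is specified there by a *drift*, which prices an update, and a *neighbourhood*, which limits it. Generalised policy iteration (GPI), TRPO and PPO are particular choices, and the framework has since been used to search for new ones (Lu et al., 2022).

This freedom is valuable if the space contains better algorithms than the one it generalises, and in the worst case there is much room for improvement. Policy iteration can take exponentially many steps (Fearnley, 2010; Hollanders et al., 2012), even with deterministic transitions and two actions per state (Zhong and Ye, 2026). Its upper bounds that are polynomial in the numbers of states and actions grow at least linearly in the horizon $H$, and so do those of its regularised relatives. The horizon can be exponential in the length of the input.

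Linear programming does solve Markov decision processes (MDPs) in polynomial time, and one could solve the program first and then walk to its solution. That requires the model, and it says nothing about learning by local improvement. The question is whether polynomial time is possible for a learner that sees only its current advantages, makes a cheap update, and must improve at every state.

We show that it is. With an exact critic and a uniform initial policy, and apart from a convention for zero advantages, the update is

$$
z_{k+1}=z_k+\alpha_kA_{\pi_k},\qquad 
\pi_{k+1}(a|s)\ \propto\ \big(1+\delta\,\mathrm{sign}\,A_{\pi_k}(s,a)\big)\,\psi\big(z_{k+1}(s,a)\big).
$$

Here $\delta=1/(8n)$, and $\psi$ is a heavy-tailed substitute for the exponential. The step $\alpha_k$ is computed from one sum and one maximum, which are the only information the states share. The rule does not need the discount factor, the scale of the rewards or the target accuracy.

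The weights $\psi(z)$ define an *anchor* policy, and the learner optimises within a narrow trust region around it. Inside the region, state visitations change by at most a factor of two, so improvement converges at a rate independent of the horizon. Once it has nearly converged, the learner is ahead of the anchor by a definite margin. That margin pays for moving the anchor, and a potential argument shows that few moves are needed.

## 2 Background

### 2.1 Preliminaries

An MDP has a set $\mathcal S$ of $n$ states, finite action sets $\mathcal A_s$, rewards $r(s,a)\in[-R_{\max},R_{\max}]$, transitions $P$, and a discount factor $\gamma\in[0,1)$. We write $m=\sum_s|\mathcal A_s|\ge2$ and $H=1/(1-\gamma)$. A stationary policy $\pi$ has transition matrix $P_\pi$, value functions $V_\pi$ and $Q_\pi$, and advantage $A_\pi(s,a)=Q_\pi(s,a)-V_\pi(s)$. For a distribution $q$ on $\mathcal A_s$, we abbreviate $A(s,q)=\sum_aq(a)A(s,a)$ and $A(s,\pi)=A(s,\pi(\cdot|s))$. In particular, $A_\pi(s,\pi)=0$.

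We measure return and visitation from all starting states at once:

$$
\eta(\pi)=\sum_sV_\pi(s),\qquad \rho_\pi^\top=\mathbf 1^\top(I-\gamma P_\pi)^{-1}.
$$

The matrix $(I-\gamma P_\pi)^{-1}$ dominates $I$ entrywise and has row sums $H$. Hence $\rho_\pi(s)\ge1$ and $\sum_s\rho_\pi(s)=nH$. The performance difference identity (Kakade and Langford, 2002) states that

$$
V_{\pi'}-V_\pi=(I-\gamma P_{\pi'})^{-1}A_\pi(\cdot,\pi'),\qquad 
\eta(\pi')-\eta(\pi)=\sum_s\rho_{\pi'}(s)A_\pi(s,\pi'). \tag{1}
$$

Fix a deterministic optimal policy $\pi^*$, with actions $a^*_s$ and value $V^*$. The *gap* $\Delta(\pi)=\|V^*-V_\pi\|_\infty$ satisfies

$$
\max_{s,a}A_\pi(s,a)\ \le\ \Delta(\pi)\ \le\ H\max_sA_\pi(s,a_s^*). \tag{2}
$$

The first inequality holds because $Q_\pi(s,a)\le V^*(s)$, and the second follows from (1). Along a sequence of policies we write $V_k$, $A_k$ and $\Delta_k$.

### 2.2 Mirror Learning

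A drift $\mathfrak D_k(q|s)$ is a nonnegative cost of replacing $\pi_k(\cdot|s)$ by $q$. It vanishes, together with its gradient, at $q=\pi_k(\cdot|s)$. We take it to be continuous in $q$ and absorb the framework's state weights into it. When the neighbourhood is a product of sets $\mathcal N_k(s)$, the mirror update is

$$
\pi_{k+1}(\cdot|s)\in\operatorname*{arg\,max}_{q\in\mathcal N_k(s)}\ \big[A_k(s,q)-\mathfrak D_k(q|s)\big]. \tag{3}
$$

The old policy is feasible and scores zero, so

$$
g_k(s):=A_k(s,\pi_{k+1})\ge0\quad\text{for every }s. \tag{4}
$$

By (1), no state loses value. We call a sequence of policies satisfying (4) an *improving path*.

### 2.3 The Horizon Barrier

GPI has zero drift and no constraint. It contracts the gap by a factor $\gamma$ per iteration, which gives $O(H\log(\Delta_0/\varepsilon))$ iterations. Another standard analysis compares the two visitation vectors that arise in (1), and gives a rate governed by $\max_s\rho_{\pi^*}(s)/\rho_{\pi_{k+1}}(s)$. This ratio can also be of order $H$. We will only ever compare visitations of policies in the same trust region.

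## 3 Anchored Mirror Learning

### 3.1 The Framework

We allow the advantages to be inexact.

**Definition 1.** A *critic of accuracy* $\xi\ge0$ returns $\hat A_k$ such that every $\hat A_k(s,a)$ lies between $0$ and $A_k(s,a)$, and $|\hat A_k(s,a)-A_k(s,a)|\le\xi$.

Any estimate with error at most $\xi/2$ gives such a critic after soft-thresholding by $\xi/2$. The exact critic has $\xi=0$.

**Definition 2.** Let $\delta=1/(8n)$ and

$$
\psi(t)=\begin{cases}1+t,&t\ge0,\\ 1/(1-t),&t<0.\end{cases}
$$

An *anchor* is a vector $z\in\mathbb R^m$ indexed by state-action pairs. Its *trust region* $\mathcal T_s(z)$ at state $s$ is the set of distributions

$$
q(a)\propto w(a)\,\psi(z(s,a)),\qquad w\in[1-\delta,1+\delta]^{\mathcal A_s}.
$$

The anchor accumulates advantages, but only when a test allows it.

**Definition 3.** The *anchor update* starts from $z_0=0$ and sets $z_{k+1}=z_k+\alpha_k\hat A_k$. If

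$$
\sum_{s,a}\psi(z_k(s,a))\Big(\hat A_k(s,a)+\frac\delta2|\hat A_k(s,a)|\Big)<0, \tag{5}
$$

then $\alpha_k$ is any number satisfying

$$
\frac\delta8\ \le\ \alpha_k\max_{s,a}\frac{|\hat A_k(s,a)|}{1+|z_k(s,a)|}\ \le\ \frac\delta4. \tag{6}
$$

Otherwise $\alpha_k=0$.

To see why the test should ever pass, suppose that the critic is exact and that $\pi_k(a|s)\propto(1+\delta\,\mathrm{sign}\,A_k(s,a))\,\psi(z_k(s,a))$. Then $A_k(s,\pi_k)=0$ becomes

$$
\sum_a\psi(z_k(s,a))A_k(s,a)=-\delta\sum_a\psi(z_k(s,a))|A_k(s,a)|. \tag{7}
$$

The test asks for half of this margin, summed over the states.

An arbitrary initial policy need not lie in the trust region. We therefore let each state keep its initial distribution until it can enter the region without loss. Let

$$
b_k(s)=\max_{q\in\mathcal T_s(z_{k+1})}A_k(s,q)
$$

be the best gain that the region offers at $s$.

**Definition 4.** Policies $(\pi_k)$, with anchors from Definition 3, are obtained by **anchored mirror learning** if there are sets of *active* states $S_0\subseteq S_1\subseteq\cdots\subseteq\mathcal S$ such that, for all $k$ and $s$:

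1. $\pi_k(\cdot|s)\in\mathcal T_s(z_k)$ if $s\in S_k$, and $\pi_k(\cdot|s)=\pi_0(\cdot|s)$ otherwise *(confinement)*;
2. $g_k(s)\ge0$ and $b_k(s)\le2g_k(s)+3\xi$ *(sufficient gain)*.

We give two implementations. Both start with $S_0=\emptyset$.

**The mirror rule** uses an exact critic and performs update (3) with

$$
\mathcal N_k(s)=\mathcal T_s(z_{k+1})\cup\{\pi_k(\cdot|s)\},
$$

breaking ties in favour of $\mathcal T_s(z_{k+1})$. The drift must be *cheap*: whenever $b_k(s)\ge0$, some $q\in\mathcal T_s(z_{k+1})$ attaining $b_k(s)$ has $\mathfrak D_k(q|s)\le b_k(s)/2$. The zero drift is cheap.

**The sign rule** works with any critic from Definition 1. It starts from $w_0\equiv1$, and iteration $k$ proceeds as follows.

1. Obtain $\hat A_k$ and compute $z_{k+1}$ by Definition 3.
2. Set $w_{k+1}(s,a)=1+\delta\,\mathrm{sign}\,\hat A_k(s,a)$ if $\hat A_k(s,a)\neq0$, and $w_{k+1}(s,a)=w_k(s,a)$ otherwise.
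3. Form $q_{k+1}(a|s)\propto w_{k+1}(s,a)\,\psi(z_{k+1}(s,a))$.
4. Let $S_{k+1}=S_k\cup\{s:\hat A_k(s,q_{k+1})\ge\xi\}$. Let $\pi_{k+1}$ equal $q_{k+1}$ on $S_{k+1}$ and $\pi_0$ elsewhere.

Besides calling the critic, an iteration uses $O(m)$ arithmetic operations and stores $O(m)$ numbers. If $\pi_0$ is uniform, all states may be declared active at the outset, which gives the formula in the introduction.

**Lemma 1.** *The mirror rule and the sign rule both satisfy Definition 4.*

Our neighbourhood differs from the definition of Kuba et al. in two respects. First, it depends on the history through $z$, as does the sampling distribution in their off-policy MDPO example. Second, it need not contain a ball around $\pi_k$. The second difference is only formal: whenever the step has a positive objective value, adjoining a small enough ball to the product neighbourhood leaves the maximisers unchanged. We do not use their convergence theorem.

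### 3.2 The Guarantee

The analysis rests on two lemmas. The first removes the distribution mismatch inside a trust region, for every discount factor.

**Lemma 2.** *Suppose that at each state $s$ the distributions $\pi(\cdot|s)$ and $\pi'(\cdot|s)$ either coincide or both lie in $\mathcal T_s(z)$. Then $\rho_{\pi'}(s)\le2\rho_\pi(s)$ for every $s$.*

The second charges a fixed amount for every move of the anchor. Define

$$
\Phi(z)=\sum_{s,a}\Psi(z(s,a)),\qquad 
\Psi(t)=\int_0^t\psi=\begin{cases}t+t^2/2,&t\ge0,\\-\log(1-t),&t<0.\end{cases}
$$

**Lemma 3.** *If $\alpha_k>0$, then $\Phi(z_{k+1})\le\Phi(z_k)-\delta^2/48$.*

The three lemmas are proved in Appendix A. We can now state the main result.

**Theorem 1 (Polynomial Convergence of Mirror Learning).** *Take any MDP and any initial policy $\pi_0$. Let $B\ge\Delta_0+\|A_0\|_\infty$; for example, $B=4R_{\max}H$. Let $0<\varepsilon\le B$ and $L=2\log(3mHB/\varepsilon)$. Suppose that $(\pi_k)$ is obtained by anchored mirror learning with a critic of accuracy*

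$$
\xi\le\frac{\varepsilon}{4096\,n^2m^2H^3L^2}. \tag{8}
$$

*Then the following hold, with $C$ an absolute constant.*

1. *Every update improves every state: $V_{k+1}(s)\ge V_k(s)+g_k(s)\ge V_k(s)$.*
2. *The current policy satisfies $\|V^*-V_k\|_\infty\le\varepsilon$ for all*
$$
k\ \ge\ C\,n^2m\,L\log(mHL).
$$
3. *If the critic is exact, then $V_k\to V^*$ and every limit point of $(\pi_k)$ is optimal.*

*Proof sketch.* Let $\tau$ be the sum of the step sizes so far. In *Step 1*, Lemma 3 bounds both the number of anchor moves and the positive entries of $z$ in terms of $\log(1+\tau B)$. In *Step 2*, we use the fact that $z/\tau$ is an average of advantage functions. Its positive entries bound the gap, so $\tau$ cannot be large while the gap exceeds $\varepsilon$. This leaves only $O(n^2mL)$ moves. *Step 3* shows that whenever the test fails, the return rises by a small but quantified fraction of the gap. In *Step 4*, Lemma 2 shows that the return still available in a fixed trust region shrinks geometrically. The test can therefore fail only logarithmically many times in a row. The full proof is in Appendix B. ∎

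## 4 Familiar Algorithms as Ingredients

**Generalised policy iteration.** With zero drift and a resting anchor, the mirror rule is policy iteration over a restricted set of stochastic policies. Theorem 1 and the lower bounds cited in Section 1 show that restricting the greedy step can make it exponentially faster, even with exact advantages.

**Trust-region learning.** TRPO limits the update so that visitations under the old policy can stand in for those under the new one (Schulman et al., 2015). Lemma 2 achieves this with a radius that depends on the number of states and not on the horizon. It constrains the probability ratio of every action, however rare.

**PPO.** The clipped objective stops rewarding a change once the probability ratio reaches $1+\delta\,\mathrm{sign}\,A$, where $\delta$ is the clip range (Schulman et al., 2017). Up to normalisation, the sign rule places the ratio to the anchor at exactly that point. This tilt creates the margin in (7). Without it, the right-hand side would be zero, and a step along $A_k$ could never decrease the convex potential $\Phi$.

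**Natural policy gradient.** Dropping the tilt and taking $\psi=\exp$ gives the tabular natural policy gradient. Its potential is nearly flat on suppressed actions, so a step that moves only those earns almost nothing. Our link satisfies $\psi(t)\ge1/(1+|t|)$. Whichever pair limits the step in (6), that pair alone supplies the decrease in Lemma 3.

## 5 Related Work

Littman, Dean and Kaelbling (1995) contrasted the polynomial solvability of MDPs by linear programming with the weaker guarantees of MDP-specific methods. Ye (2011) proved that policy iteration is strongly polynomial for a fixed discount factor. Hansen, Miltersen and Zwick (2013) and Scherrer (2016) sharpened the bound, to $O(mH\log H)$ iterations, and Graur, Sidford and Tu (2026) give a faster randomised variant. These bounds remain at least linear in $H$. Dantzig's rule avoids the horizon on deterministic MDPs (Post and Ye, 2015), but not on general ones (Fearnley and Savani, 2015).

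Interior-point methods depend only logarithmically on $H$ (Ye, 2005). They solve Newton systems built from the model and are not designed to satisfy (4). The recent policy-improvement algorithm of Lu, Xiao and Fang (2026) for deterministic games also uses the model, choosing its switches from an auxiliary fixed point.

For natural policy gradient and policy mirror descent, rates polynomial in $H$ are given by Agarwal et al. (2021), Xiao (2022), and Johnson, Pike-Burke and Rebeschini (2023). Ju and Lan (2024) obtain exact solutions by mirror descent, and Nanda and Chen (2026) by dual-averaged policy iteration, again with polynomial dependence on $H$. Several of these rates do not depend on $n$, and they are better than ours when the horizon is short. We know of no earlier polynomial-time method for general MDPs that satisfies (4) and computes each update from observed advantages in linear time.

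Several of our tools are borrowed. Bounding suboptimality by cumulative advantages goes back to Even-Dar, Kakade and Mansour (2009); see also Jonckheere, Mignacco and Stoltz (2023) and the aggregated advantage gap of Ju and Lan (2024). Playing the gradient of a potential of regrets is the method of Cesa-Bianchi and Lugosi (2003), and leaning towards the latest payoff resembles optimistic learning (Rakhlin and Sridharan, 2013). Counting fixed decreases of a logarithmic potential follows Karmarkar (1984). Lemma 2 is a form of entrywise perturbation theory for Markov chains (O'Cinneide, 1993). Clipping around a separate reference policy appears in Hilton, Cobbe and Schulman (2022), and $\psi$ is the StableMax link of Prieto et al. (2025).

What we add is the connection between them. A trust region narrow enough to be optimised at a horizon-free rate still yields the strict margin (7), and it can be moved without interrupting state-wise improvement.

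## 6 Short Paths in the Policy Graph

Kuba et al. view learning as a search in a directed graph of improving updates, and bound the total drift along the resulting path. Theorem 1 bounds its number of steps. Restarts make the path reach an optimal policy exactly, by the action-elimination arguments of MacQueen (1967) and Ye (2011).

An *epoch* begins at a deterministic policy $\pi$. Let $\mu=\max_{s,a}A_\pi(s,a)$. If $\mu=0$, then $\pi$ is optimal and we stop. Otherwise:

1. For this epoch, discard the actions with $A_\pi(s,a)<-H\mu$.
2. Run the sign rule afresh from $\pi$ until every retained action has advantage below $\mu/H^2$.
3. Take one greedy step over the retained actions to obtain the next deterministic policy.

**Theorem 2.** *From any deterministic policy, and with exact policy evaluation, this procedure follows an improving path to an optimal policy in $O(n^2m^2\log^2(mH))$ iterations, regardless of the rewards. For rational data, with $\gamma$ part of the input, it can be implemented in polynomially many bit operations.*

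A polynomial dependence on the number of states cannot be avoided, as a standard chain example shows.

**Proposition 1.** *For every $n\ge2$ and $H\ge n-1$, there is an MDP with $n$ states, at most two actions per state and $R_{\max}=1$, together with an initial policy, such that every improving path has $\Delta_k>1/4$ for all $k<n-1$.*

Both statements are proved in Appendix C.

## 7 Conclusion

Improvement at every state, driven only by current advantages, is compatible with polynomial time. It suffices to give the neighbourhood a memory of one number per state-action pair.

The result is tabular and counts policy evaluations. It is not a horizon-free sample complexity bound: the accuracy in (8) takes few bits to represent but may take many samples to achieve. Two questions remain open. One is whether a simple rule without memory can also be polynomial. The other is how to close the distance between the lower bound $n-1$ and the factor $n^2m$ in Theorem 1.

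## A Proofs of Lemmas

### Proof of Lemma 1

Both rules rely on one observation. Suppose that $\pi_k(\cdot|s)\propto x$, and that a positive vector $x'$ satisfies $(x'(a)-x(a))A_k(s,a)\ge0$ for all $a$. Then

$$
\sum_ax'(a)A_k(s,a)\ \ge\ \sum_ax(a)A_k(s,a)=0. \tag{9}
$$

**The mirror rule.** Put $S_{k+1}=\{s:b_k(s)\ge0\}$, and assume inductively that confinement holds at time $k$.

If $s\in S_k$, write $\pi_k(\cdot|s)\propto x=w\,\psi(z_k(s,\cdot))$ and take $x'=w\,\psi(z_{k+1}(s,\cdot))$. Since $\psi$ is increasing and $\alpha_k\ge0$, (9) applies and gives $b_k(s)\ge0$. Hence $S_k\subseteq S_{k+1}$.

If $b_k(s)\ge0$, cheapness provides a point of $\mathcal T_s(z_{k+1})$ with objective at least $b_k(s)/2\ge0$. The old policy scores zero, so the selected maximiser lies in $\mathcal T_s(z_{k+1})$. The drift is nonnegative, so $g_k(s)\ge b_k(s)/2$.

If $b_k(s)<0$, every point of the trust region has a negative objective. The state keeps its distribution, which is $\pi_0(\cdot|s)$ because $s\notin S_k$, and $g_k(s)=0$. Both conditions of Definition 4 hold in either case.

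**The sign rule.** Confinement holds by construction. We first check that $g_k(s)\ge0$.

- If $s\in S_k$, take $x=w_k\psi(z_k)$ and $x'=w_{k+1}\psi(z_{k+1})$ at $s$. Where $\hat A_k>0$, we have $A_k>0$ and neither factor decreases. Where $\hat A_k<0$, we have $A_k<0$ and neither factor increases. Where $\hat A_k=0$, neither changes. So (9) applies.
- If $s\in S_{k+1}\setminus S_k$, then $g_k(s)\ge\hat A_k(s,q_{k+1})-\xi\ge0$.
- If $s\notin S_{k+1}$, the policy at $s$ is unchanged and $g_k(s)=0$.

In all cases, $\hat A_k(s,q_{k+1})\le g_k(s)+\xi$. For $s\in S_{k+1}$ this is the accuracy of the critic. For $s\notin S_{k+1}$ it holds because $s$ was not activated.

The weights $w_{k+1}(s,\cdot)$ maximise $\sum_aw(a)\psi(z_{k+1}(s,a))\hat A_k(s,a)$ over $w\in[1-\delta,1+\delta]^{\mathcal A_s}$. The normalising constants of any two such weight vectors differ by a factor of at most $(1+\delta)/(1-\delta)\le2$. Therefore every $q\in\mathcal T_s(z_{k+1})$ satisfies

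$$
A_k(s,q)\le\hat A_k(s,q)+\xi\le2\max\{0,\hat A_k(s,q_{k+1})\}+\xi\le2g_k(s)+3\xi. \qquad ∎
$$

### Proof of Lemma 2

Interpret discounting as termination with probability $1-\gamma$ after each action. Then $\rho_\pi(s)$ is the expected number of visits to $s$, summed over the starting states.

First suppose that the two policies differ only at one state $t$. Split each trajectory at its first visit to $t$:

$$
\rho_\pi(s)=u(s)+h\,N_\pi(s).
$$

Here $u(s)$ is the expected number of visits before reaching $t$, and $h$ is the probability of reaching $t$, both summed over starting states. Neither depends on $\pi(\cdot|t)$. The term $N_\pi(s)$ is the expected number of visits when starting from $t$.

Consider an excursion that starts at $t$ with action $a$ and lasts until the first return to $t$ or termination. Let $v_a(s)\ge0$ be its expected number of visits to $s$, counting the start but not the return. Let $e_a\ge1-\gamma$ be the probability that it ends by termination. These do not depend on $\pi(\cdot|t)$ either. The Markov property gives $N_\pi(s)=\sum_a\pi(a|t)[v_a(s)+(1-e_a)N_\pi(s)]$, so

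$$
N_\pi(s)=\frac{\sum_a\pi(a|t)\,v_a(s)}{\sum_a\pi(a|t)\,e_a}.
$$

Write $\pi'(a|t)=c_a\pi(a|t)$. Both distributions lie in $\mathcal T_t(z)$, so

$$
\frac{\max_ac_a}{\min_ac_a}\le\kappa:=\Big(\frac{1+\delta}{1-\delta}\Big)^2.
$$

Hence $N_{\pi'}(s)\le\kappa N_\pi(s)$ and $\rho_{\pi'}(s)\le\kappa\rho_\pi(s)$.

In general, change the states one at a time. Since $\delta\le1/8$, the total factor is at most

$$
\kappa^n\le\exp\Big(\frac{4n\delta}{1-\delta}\Big)\le e^{4/7}<2. \qquad ∎
$$

### Proof of Lemma 3

Fix a state-action pair, and write $z=z_k(s,a)$ and $d=\alpha_k\hat A_k(s,a)$. By (6), $|d|\le(\delta/4)(1+|z|)$. Every $t$ between $z$ and $z+d$ thus has $1+|t|\ge(1-\delta/4)(1+|z|)$. Since $(\log\psi)'(t)=1/(1+|t|)$, on this interval

$$
\Big|\log\frac{\psi(t)}{\psi(z)}\Big|\le y:=\frac{\delta/4}{1-\delta/4},
\qquad
\Big|\frac{\psi(t)}{\psi(z)}-1\Big|\le e^y-1\le\frac y{1-y}=\frac{\delta/4}{1-\delta/2}\le\frac\delta3.
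$$

Integrating gives $\Psi(z+d)-\Psi(z)\le\psi(z)\big(d+\tfrac\delta3|d|\big)$. Now sum over all pairs, and use in turn (5), the bound $\psi(z)\ge1/(1+|z|)$, and (6):

$$
\Phi(z_{k+1})-\Phi(z_k)\le-\frac\delta6\,\alpha_k\sum_{s,a}\psi(z_k)|\hat A_k|
\le-\frac\delta6\,\alpha_k\max_{s,a}\frac{|\hat A_k|}{1+|z_k|}\le-\frac{\delta^2}{48}. \qquad ∎
$$

## B The Proof of Theorem 1

### Monotonic improvement (Property 1)

Since $g_k\ge0$, (1) gives $V_{k+1}-V_k\ge g_k\ge0$. In particular, $\Delta_k$ is nonincreasing and $0\le V_k-V_0\le\Delta_0$. It follows that $|A_k-A_0|\le\Delta_0$ entrywise, and so

$$
\|\hat A_k\|_\infty\le\|A_k\|_\infty\le B\quad\text{for all }k. \tag{10}
$$

### Iteration bound and convergence (Properties 2 and 3)

Note that $L>2$. Put

$$
\sigma=\frac{\delta}{32(mHL)^2}=\frac1{256\,n(mHL)^2}.
$$

Assumption (8) then reads

$$
\xi\le\frac{\sigma\varepsilon}{16nH}, \tag{11}
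$$

and in particular $H\xi\le\varepsilon/2$. Fix any $K$ with $\Delta_K>\varepsilon$. We will bound $K$. Throughout, $k\le K$, so that $\Delta_k>\varepsilon$.

**Step 1 (the potential).** Let $\tau_k=\sum_{j<k}\alpha_j$, and let $J_k$ be the number of indices $j<k$ with $\alpha_j>0$. By (10), $\|z_k\|_\infty\le\tau_kB$. Every entry $t$ of $z_k$ therefore satisfies $\Psi(t)\ge t^+-\log(1+\tau_kB)$, where $t^+=\max\{t,0\}$. Lemma 3 and $\Phi(0)=0$ give $\Phi(z_k)\le-J_k\delta^2/48$. Together,

$$
\sum_{s,a}z_k(s,a)^++\frac{\delta^2}{48}J_k\ \le\ m\log(1+\tau_kB). \tag{12}
$$

**Step 2 (the anchor moves few times).** Define $W_k=\sum_{j<k}\alpha_j(V^*-V_j)$. By Property 1, $W_k\ge\tau_k(V^*-V_k)\ge0$. By (1), the $s$-th entry of $(I-\gamma P_{\pi^*})(V^*-V_j)$ is $A_j(s,a_s^*)$. Summing with weights $\alpha_j$ gives

$$
\big|[(I-\gamma P_{\pi^*})W_k](s)-z_k(s,a^*_s)\big|\le\tau_k\xi\quad\text{for every }s. \tag{13}
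$$

Bound $z_k(s,a_s^*)$ from above by (12), and apply the nonnegative matrix $(I-\gamma P_{\pi^*})^{-1}$. This yields

$$
\tau_k\varepsilon\le\|W_k\|_\infty\le H\big(m\log(1+\tau_kB)+\tau_k\xi\big). \tag{14}
$$

As $H\xi\le\varepsilon/2$, we obtain $\tau_k\varepsilon\le2mH\log(1+\tau_kB)$.

Set $y=\tau_kB$ and $c=2mHB/\varepsilon$. Then $y\le c\log(1+y)\le c\sqrt y$, so $y\le c^2$ and

$$
\log(1+\tau_kB)\le2\log(1+c)\le L.
$$

Consequently $\tau_k\le2mHL/\varepsilon$ and $\tau_k\xi\le mL$, and (14) gives $\|W_k\|_\infty\le2mHL$. Since $W_k\ge0$, (13) now implies $z_k(s,a_s^*)\ge-3mHL$. Combining these bounds with (12) and $\psi(t)\le1+t^+$, we have

$$
J_k\le\frac{48mL}{\delta^2},\qquad 
\sum_{s,a}\psi(z_k(s,a))\le\frac32mL,\qquad 
\psi(z_k(s,a_s^*))\ge\frac1{4mHL}\ \text{ for every }s. \tag{15}
$$

**Step 3 (a failed test forces improvement).** We claim that

$$
\alpha_k=0\quad\Longrightarrow\quad\eta(\pi_{k+1})-\eta(\pi_k)\ge\frac38\,\sigma\Delta_k. \tag{16}
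$$

By (2), some state has $A_k(s,a_s^*)\ge\Delta_k/H$, and hence $\hat A_k(s,a_s^*)\ge\Delta_k/(2H)$. If $\alpha_k=0$, then (5) fails. With the last bound in (15), this gives

$$
\sum_{s,a}\psi(z_k)\big(\hat A_k+\delta|\hat A_k|\big)\ \ge\ \frac\delta2\sum_{s,a}\psi(z_k)|\hat A_k|\ \ge\ \frac{\delta\,\Delta_k}{16\,mH^2L}. \tag{17}
$$

Let $p_s\in\mathcal T_s(z_k)$ be the distribution with weights $1+\delta\,\mathrm{sign}\,\hat A_k(s,\cdot)$, and let $Z_s$ be its normalising constant. The left side of (17) equals $\sum_sZ_s\hat A_k(s,p_s)$. By (15), $\sum_sZ_s\le(1+\delta)\tfrac32mL\le2mL$. Some state $s$ must therefore have $\hat A_k(s,p_s)\ge\sigma\Delta_k$.

Since $z_{k+1}=z_k$, that state has $b_k(s)\ge\sigma\Delta_k-\xi$. Sufficient gain and (11) give

$$
g_k(s)\ge\tfrac12(\sigma\Delta_k-4\xi)\ge\tfrac38\sigma\Delta_k.
$$

Summing Property 1 over the states proves (16).

**Step 4 (the anchor does not rest for long).** Call iteration $k$ *quiet* if $\alpha_k=0$ and $S_{k+1}=S_k$. Consider consecutive quiet iterations $i,\dots,j$, with $j<K$. Let $\mathcal C$ be the set of policies that lie in $\mathcal T_s(z_i)$ at each $s\in S_i$ and equal $\pi_0$ elsewhere. It is compact, and by confinement it contains $\pi_i,\dots,\pi_{j+1}$. Let $\pi^\circ$ maximise $\eta$ over $\mathcal C$, and put $E_k=\eta(\pi^\circ)-\eta(\pi_k)$.

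For $i\le k\le j$ and every $s$,

$$
A_k(s,\pi^\circ)\le2g_k(s)+3\xi.
$$

Indeed, the left side is at most $b_k(s)$ at an active state and is zero at an inactive one. Now apply (1), and apply Lemma 2 to $\pi^\circ$ and $\pi_{k+1}$. Because $g_k\ge0$,

$$
E_k\le\sum_s\rho_{\pi^\circ}(s)\big(2g_k(s)+3\xi\big)
\le4\sum_s\rho_{\pi_{k+1}}(s)g_k(s)+3nH\xi
=4(E_k-E_{k+1})+3nH\xi.
$$

Thus $E_{k+1}\le\frac34E_k+\frac34nH\xi$. Iterating from $E_i\le n\Delta_i$ and using (11),

$$
E_j\le\Big(\frac34\Big)^{j-i}n\Delta_i+3nH\xi\le\Big(\frac34\Big)^{j-i}n\Delta_i+\frac3{16}\sigma\Delta_j.
$$

On the other hand, $E_{j+1}\ge0$, so (16) gives $E_j\ge\frac38\sigma\Delta_j$. It follows that $(3/4)^{j-i+1}\ge\sigma\Delta_j/(8n\Delta_i)$. Since $\log(4/3)>1/4$,

$$
j-i+1\le4\log\frac{8n}\sigma+4\log\frac{\Delta_i}{\Delta_j}. \tag{18}
$$

It remains to count. The active set grows at most $n$ times. By (15), at most

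$$
M=3072\,n^2mL+n
$$

of the iterations $0,\dots,K-1$ are not quiet. The others form at most $M+1$ maximal runs. The gap is nonincreasing, so over these runs the terms $\log(\Delta_i/\Delta_j)$ sum to at most $\log(B/\varepsilon)\le L$. Summing (18),

$$
K\le M+4(M+1)\log\big(2048\,n^2(mHL)^2\big)+4L=O\big(n^2mL\log(mHL)\big),
$$

where we used $n\le m$. This holds for every $K$ with $\Delta_K>\varepsilon$, which proves Property 2.

If $\xi=0$, then (8) holds for every $\varepsilon$, so $V_k\to V^*$. The value function is continuous in the policy, so every limit point is optimal. This proves Property 3. ∎

## C Proofs for the Policy Graph

### Proof of Theorem 2

Consider an epoch that starts at $\pi$ with $\mu>0$. By (2), $\mu\le\Delta(\pi)\le H\mu$.

**Step 1 (discarding is safe).** The actions of $\pi$ have zero advantage and are retained. So are those of $\pi^*$, because

$$
A_\pi(s,a_s^*)=[(I-\gamma P_{\pi^*})(V^*-V_\pi)](s)\ge-\Delta(\pi)\ge-H\mu.
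$$

The restricted MDP therefore contains $\pi$ and has the same optimal value. Both the sign rule and the greedy step satisfy (4), so the path is improving.

**Step 2 (epochs are short).** All retained actions satisfy $|A_\pi(s,a)|\le H\mu$. Apply Theorem 1 to the restricted MDP with $B=2H\mu$ and $\varepsilon=\mu/(2H^2)$. Then $B/\varepsilon=4H^3$, so $L=O(\log(mH))$. Within $O(n^2m\log^2(mH))$ iterations the gap is at most $\varepsilon$, and by (2) the stopping condition has been met.

When it is met, (2) shows that the gap is below $\mu/H\le\Delta(\pi)/H$. By monotonicity, the same is true of every later policy.

**Step 3 (epochs are few).** By (1), $V^*-V_\pi=-(I-\gamma P_\pi)^{-1}A_{\pi^*}(\cdot,\pi)$. Some pair $(s,a)$ used by $\pi$ therefore has

$$
-A_{\pi^*}(s,a)\ge\Delta(\pi)/H>0.
$$

Any deterministic policy $\pi'$ that uses this pair has $V_{\pi'}(s)\le Q_{\pi^*}(s,a)$, and hence a gap of at least $\Delta(\pi)/H$. By Step 2, no later epoch starts from such a policy. Each epoch thus rules out a new suboptimal pair, so there are at most $m-n$ epochs. This proves the iteration bound.

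**Step 4 (bit complexity).** Each epoch starts from a deterministic policy, so $\mu$, $B$ and $\varepsilon$ are rationals of polynomial length. Choose $\xi$ to be a power of two, of polynomial length, that satisfies (8). Compute $A_k$ exactly by Gaussian elimination and use it for the stopping condition. Obtain $\hat A_k$ by rounding $A_k$ towards zero to a multiple of $\xi$. This is a critic of accuracy $\xi$, so Steps 1–3 still apply.

Choose each nonzero $\alpha_k$ to be a power of two, which (6) permits. By (6) and (10), it is at least $\delta/(8B)$. All entries of $z_k$ are therefore integer multiples of $\underline\alpha\,\xi$, where $\underline\alpha$ is the least power of two that is at least $\delta/(8B)$. Also, (6) gives $1+\|z_k\|_\infty\le(1+\delta/4)^k$.

The anchors thus have polynomial length throughout the epoch. So do the policies, which are formed directly from $z_k$ and $w_k$. Every iteration takes polynomially many bit operations. ∎

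### Proof of Proposition 1

Let $N=n-1$ and take states $0,1,\dots,N$, where state $0$ is absorbing with zero reward. At a state $i\ge1$, the action *stop* leads to state $0$ with zero reward. The action *go* leads to state $i-1$, with reward $1$ if $i=1$ and $-1/(10N)$ otherwise. The initial policy always stops.

We claim that $\pi_k$ stops with probability one at every state $i>k$. This holds for $k=0$. Suppose that it holds for $k$, and let $i>k+1$. Then $V_k(i)=V_k(i-1)=0$, so *stop* has zero advantage at $i$ and *go* has negative advantage. Condition (4) forces $\pi_{k+1}$ to stop at $i$, which proves the claim.

Hence $V_k(N)=0$ for all $k<N$. Since $\gamma\ge1-1/N$, always choosing *go* shows that

$$
V^*(N)\ge\gamma^{N-1}-\tfrac1{10}\ge e^{-1}-\tfrac1{10}>\tfrac14. \qquad ∎
$$
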